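# NEARLY MINIMAX APPROXIMATION TO BAYES RISK IN TOTALLY BOUNDED GAMES BY LOSS-INDEPENDENT SIGNED PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study repeated play of a game in which the moves of player I form a totally bounded metric space. The main result is a scheme of random perturbations of past play that serves simultaneously for every game with a compact set of bounded Lipschitz loss functions. On each such space, its rate is within an iterated logarithmic factor of the best that can be guaranteed for this class, even by strategies designed for the individual game.

Let $M$ be the set of moves of player I, and let $N^*$ be the set of loss functions on $M$ available to player II. As in Gilliland [9], $\epsilon\sigma$ is the value of $\sigma$ at $\epsilon$, $w\sigma$ is its integral against $w$, and $R(w)=\inf\{w\sigma\mid\sigma\in N^*\}$. With $G_n$ the empirical distribution of $\epsilon_1,\dots,\epsilon_n$, the excess risk of a sequence strategy is
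$$\Delta_n=n^{-1}\sum_1^nE(\epsilon_i\sigma_i)-R(G_n).$$
For a metric $d$ on $M$ of diameter $D$, put
$$T_n=\sup_p E\,W_1(p_n,p).$$
Here $p$ is a finitely supported distribution, $p_n$ is the empirical distribution of $n$ independent draws from $p$, and $W_1$ is the Kantorovich distance.

For losses in $[0,B]$ that are 1-Lipschitz in $\epsilon$, Theorem 1 bounds $\Delta_n$ by an absolute multiple of $(1+B/D)\,T_n(\log\log(16D/T_n))^3$. It also shows that $T_n/2$ cannot be beaten over the games with $B=2D$. Theorem 2 removes the logarithmic factor on every Euclidean cube. Player II consults the losses only by minimizing $w\sigma$ once per stage. In contrast with [9], the perturbed measure $w$ may have negative masses, and the bound is one-sided. Section 4 discusses both points.

Playing Bayes against a perturbed past is due to Hannan [10]. Gilliland [9] carried the method to totally bounded $M$, and his Theorem 1 gives $O(n^{-1/(\alpha+2)})$ on $[0,1]^\alpha$. Forecasts that serve all losses at once are now studied under the name U-calibration [12]. The optimal order for finite $M$ is known [15], [8], but applying it to a net gives Gilliland's exponent again. The recent one-minimization procedure of [5] requires independent, identically distributed inputs.

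For strategies that may use the whole loss function, sequential complexities [18], [3] and chaining give $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-1/\alpha}$ for $\alpha=1$, $\alpha=2$ and $\alpha\ge3$. See [6], [14] for explicit regression algorithms. We obtain the first and third rates with loss-independent perturbations, and reduce the second to the optimal $(n^{-1}\log n)^{1/2}$.

The method is to keep a stock of Gaussian variance, spend some after each move of player I, and replenish it in batches. Spending is related to random playout [17] and is analyzed through a smoothed envelope, as in [1]. The main work is to replenish the stock cheaply without knowing where player I will move.

**2. The main result.** Let $(M,d)$ be totally bounded, with diameter $D>0$. The games considered are those satisfying

(A1) every sequence in $N^*$ has a subsequence converging pointwise to a member of $N^*$;

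(A2) $0\le\epsilon\sigma\le B$ for all $\epsilon,\sigma$;

(A3) $|\epsilon\sigma-\epsilon'\sigma|\le d(\epsilon,\epsilon')$ for all $\epsilon,\epsilon',\sigma$.

The distance used in [9] is the smallest one for which (A3) holds. Throughout, $C$ denotes an absolute constant whose value may change, the $\xi_i$ are independent fair signs, and the $g$'s are independent standard normal variables.

Let $F$ be the set of 1-Lipschitz functions from $M$ to $[-D,D]$. Any such function on a subset of $M$ extends to a member of $F$. For a finitely supported signed measure $w$, put $\|w\|=\sup_{f\in F}wf$, so that $W_1(p,p')=\|p-p'\|$. By (A1), $w\sigma$ has a minimizer $\sigma(w)$. The function $R$ is concave, and since each $\sigma$ is a member of $F$ plus a constant in $[0,B]$,
$$|R(w)-R(w')|\le b\|w-w'\|,\qquad b=1+B/D.\tag{1}$$

We begin with some facts of a standard kind (compare [13]). For finite $A\subset M$, write
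$$I_n=\sup_{x_1,\dots,x_n}E\Big\|\sum_1^n\xi_i\delta_{x_i}\Big\|,\qquad H(A)=\sup_{\sum a_x^2\le1}E\Big\|\sum_{x\in A}a_xg_x\delta_x\Big\|.$$

LEMMA 1. (a) *We have $nT_n/2\le I_n\le11nT_n$, and $(l/2n)I_n\le I_l\le(6l/n)^{1/2}I_n$ for $l\le n$.*

(b) *A set whose mutual distances are at least $3I_n/n$ has at most $n$ points.*

(c) *If $|A|\le n$, then $H(A)\le Cn^{-1/2}I_n$.*

PROOF. Suppose that the law of $(\eta_i)$ is invariant under all changes of sign, and that $E|\eta_i|=\beta$ for each $i$. Jensen's inequality gives
$$E\Big\|\sum\eta_i\delta_{x_i}\Big\|\ge\beta E\Big\|\sum\xi_i\delta_{x_i}\Big\|.\tag{2}$$
The sequence $I_n$ is non-decreasing and subadditive, which gives the lower bound for $I_l$. For the upper bound, repeat each of $l$ points $k=\lfloor n/l\rfloor$ times, and use (2) with $E|\xi_1+\dots+\xi_k|\ge(k/3)^{1/2}$.

Symmetrization gives $nT_n\le2I_n$. Conversely, draw $Y_1,\dots,Y_n$ with replacement from a list $x_1,\dots,x_n$. Each index is drawn exactly once with probability at least $1/e$. Thus (2) and desymmetrization give
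$$e^{-1}E\Big\|\sum\xi_i\delta_{x_i}\Big\|\le E\Big\|\sum\xi_i\delta_{Y_i}\Big\|\le2nT_n+DE\Big|\sum\xi_i\Big|.$$
Two-point distributions show that the last term is at most $2nT_n$. This proves (a).

In (b), put $\rho=3I_n/n$. If $\rho>D$, the set has at most one point. Otherwise $F$ realizes every pattern of values $\pm\rho/2$ on the set, and $n$ points would give the contradiction $I_n\ge n\rho/2$.

For (c), scale so that $\sum a_x^2=n$, and list each $x$ exactly $\lceil a_x^2\rceil$ times. The list $x_1,\dots,x_l$ has $l\le2n$, and the expected norm is at most $E\|\sum g_i\delta_{x_i}\|$. Write $g_i=\xi_i\int_0^\infty1[|g_i|>u]\,du$. By (a), this expectation is at most
$$6^{1/2}I_l\int_0^\infty \Pr(|g|>u)^{1/2}du\le CI_n.\qquad\square$$

We next describe the procedure for $n$ moves $y_1,\dots,y_n$ in a set $A$ with $|A|\le n$. Given a non-negative quadratic form $q$ in the values of $f$ at finitely many points, let $Z_q$ be the centered Gaussian signed measure with $\operatorname{Var}(Z_qf)=q(f)$. Put $c(q)=E\|Z_q\|$. This functional is monotone and subadditive, and $c(\theta q)=\theta^{1/2}c(q)$.

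A *supply rule of cost $K$* chooses non-negative forms $q_0,\dots,q_n$ on $\mathbb R^A$, with $q_t$ depending only on $y_1,\dots,y_t$, so that for every sequence of moves
$$\sum_{s=1}^tf(y_s)^2\le\sum_{s=0}^tq_s(f)\quad\text{for all }f,t,\qquad\quad\sum_{t=0}^nc(q_t)\le K.\tag{3}$$
Given such a rule, define
$$\Gamma_t(f)=2\Big\{\sum_{x\in A}f(x)^2+\sum_{s=0}^tq_s(f)-\sum_{s=1}^tf(y_s)^2\Big\}.$$
Let $X_t$ be $Z_{\Gamma_t}$ plus independent masses, one at each point of $A$, with density $e^{-|u|/4}/8$. For any initial measure $w_0$ on $A$, put $w_t=w_0+\sum_1^t\delta_{y_s}$. Player II uses
$$\sigma_t=\sigma(w_{t-1}+X_{t-1}).\tag{4}$$

LEMMA 2. *For $0\le t_0\le t_1\le n$,*
$$\sum_{t_0<t\le t_1}E(y_t\sigma_t)\le R(w_{t_1})-R(w_{t_0})+40bK.$$

PROOF. Put $\Psi_t=ER(w_t+X_t)$. Fix $t$, and define $X'$ like $X_{t-1}$, but with the non-negative form $\Gamma_{t-1}(f)-2f(y_t)^2$. For $0\le\tau\le2$, set
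$$\varphi_\tau(u)=ER\big(w_{t-1}+X'+(u+\tau^{1/2}g)\delta_{y_t}\big),\qquad\kappa_\tau=-\varphi_\tau''.$$
Then $\Psi_{t-1}=\varphi_2(0)$, and (1) gives $\Psi_t\ge\varphi_0(1)-2^{1/2}bc(q_t)$.

Each $\varphi_\tau$ is the convolution of a concave Lipschitz function with $e^{-|u|/4}/8$. Hence $\kappa_\tau$ is bounded, continuous and non-negative, and $\kappa_\tau(u)\le e^{|u-v|/4}\kappa_\tau(v)$. In particular,
$$\kappa_2(1)\le\kappa_\tau(1)\,Ee^{|g|/\sqrt8}\le\tfrac32\kappa_\tau(1).$$
Taylor's formula and the heat equation now yield
$$\varphi_2(0)+\varphi_2'(0)-\varphi_2(1)\le\tfrac12e^{1/4}\kappa_2(1)\le\tfrac23\kappa_2(1)\le\tfrac12\int_0^2\kappa_\tau(1)\,d\tau=\varphi_0(1)-\varphi_2(1).$$
Since $R(w+u\delta_y)\le R(w)+u\cdot y\sigma(w)$ for every real $u$, we have $E(y_t\sigma_t)=\varphi_2'(0)$. Therefore
$$E(y_t\sigma_t)\le\Psi_t-\Psi_{t-1}+2^{1/2}bc(q_t).\tag{5}$$

By (1) and Jensen's inequality, $R(w_t)-bE\|X_t\|\le\Psi_t\le R(w_t)$. The lemma thus follows by summing (5), once we show that $E\|X_t\|\le38K$.

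The non-Gaussian masses, together with the first term of $\Gamma_t$, have the law of $\sum v_x^{1/2}g_x\delta_x$, where the $v_x-2$ are independent exponential variables of mean 32. List each $x$ exactly $\lceil v_x\rceil$ times, and cut the list into as few strings of length at most $n$ as possible. The expected number of strings is at most 36, and by (3) each contributes at most $K$ to the expected norm. The rest of $\Gamma_t$ contributes at most $2^{1/2}K$. $\square$

To construct a supply rule, take successively finer partitions of $A$ at levels $0,\dots,J$, where $J=2^m$. Level 0 is $\{A\}$ and level $J$ consists of singletons. The cells form a tree, with cells of different levels regarded as distinct.

Let $\mu$ be a strictly positive probability on $A$, and let $\mu_Q$ be $\mu$ conditioned on $Q$. With $Q^-$ the parent of $Q$, put $e_Q=\mu_Q-\mu_{Q^-}$, and put $e_A=\mu$ at the root. For a set $\mathcal S$ of cells, write
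$$q_{\mathcal S}(f)=\sum_{Q\in\mathcal S}\mu(Q)(e_Qf)^2.$$
If $\mathcal S$ consists of all proper descendants of $Q$, orthogonality of martingale differences gives
$$q_{\mathcal S}(f)=\int_Q(f-\mu_Qf)^2d\mu.\tag{6}$$
Suppose the level $a<J$ of $Q$ is a multiple of $2^i$, where $0\le i\le m$. The descendants of $Q$ at levels $a+1,\dots,a+2^i$ then form the *block of order $i$ under $Q$*.

LEMMA 3. *Let $0<h_0\le\dots\le h_m$. Suppose that, for every cell $Q$ and every block $\mathcal B$ of order $i$ under $Q$,*
$$\|e_Q\|\le h_0\mu(Q)^{1/2},\qquad c(q_{\mathcal B})\le h_i\mu(Q).\tag{7}$$
*Then there is a supply rule of cost $Cn^{1/2}\big(\sum_0^mh_i^{1/2}\big)^2$.*

PROOF. We use density thresholds that vary with the level, a device familiar from sparse tables [11]. Put
$$\eta_i=h_i^{1/2}\Big/\sum_lh_l^{1/2},\qquad\tau_i=1+\eta_i+\dots+\eta_m\in(1,2].$$
Let $2^{\nu(j)}$ be the largest power of 2 dividing $j$. For $k\ge1$, call a cell $Q$ of level $j\ge1$ *$k$-full* at time $t$ if it contains at least $2^kn\tau_{\nu(j)}\mu(Q)$ of the moves $y_1,\dots,y_t$.

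Let $\mathcal S_k(t)$ consist of the $k$-full cells and their descendants, and let $\mathcal S_0(t)$ consist of all cells. These sets increase with $t$, decrease with $k$, and are empty for large $k$. Define the rule by
$$q_0+\dots+q_t=\sum_{k\ge0}\gamma_kq_{\mathcal S_k(t)},\qquad\gamma_k=256(k+1)^22^kn.$$

We verify the first part of (3) by the usual Carleson embedding argument. Let $v_{sk}$ be the sum of the $e_P$ over the cells $P\ni y_s$ in $\mathcal S_k(s)\setminus\mathcal S_{k+1}(s)$. These cells have consecutive levels, and $\delta_{y_s}=\sum_kv_{sk}$. Thus
$$f(y_s)^2\le2\sum_k(k+1)^2(v_{sk}f)^2.\tag{8}$$
Fix $k$ and $t$, and put $\theta=2^{k+2}n$. Say that a time $s\le t$ is *open at $P$* if $y_s\in P$ and $P\notin\mathcal S_{k+1}(s)$. At most $\theta\mu(P)$ times are open at $P$, because $P$ is not $(k+1)$-full at the last of them. For the root this bound is trivial.

If $v_{sk}\ne0$, then $s$ is open at the maximal cell $Q$ of $\mathcal S_k(t)$ that contains $y_s$. Fix such a $Q$ and consider the times open at $Q$. Let $u_s$ be the maximum of $|\mu_Pf-\mu_Qf|$ over the cells $P$, at or below $Q$, at which $s$ is open. Telescoping gives
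$$|v_{sk}f|\le2u_s+|e_Qf|.$$
For $x\in Q$, let $f^*(x)$ be the same maximum over all cells $P\ni x$ at or below $Q$. Counting the open times at the maximal cells where $|\mu_Pf-\mu_Qf|>u$, we get
$$\#\{s:u_s>u\}\le\theta\mu\{x\in Q:f^*(x)>u\}.$$
Integration and Doob's inequality give $\sum u_s^2\le4\theta\int_Q(f-\mu_Qf)^2d\mu$. Using (6) and summing over $Q$,
$$\sum_{s\le t}(v_{sk}f)^2\le32\theta\,q_{\mathcal S_k(t)}(f).$$
Together with (8), this is the required inequality.

It remains to bound the cost. The term $k=0$ is supplied at time 0 and costs at most $2h_m\gamma_0^{1/2}$. Fix $k\ge1$. Whenever $\mathcal S_k(t)$ grows, call the $k$-full cell containing $y_t$ that is nearest the root a *trigger*. All the new cells are at or below it.

For a trigger of level $j_0$, put $j_{l+1}=j_l+2^{\nu(j_l)}$ until $J$ is reached. This divides its proper descendants into blocks of order $\nu(j_l)$ under cells of level $j_l$. The orders strictly increase, so $j_l-2^{\nu(j_l)}<j_0\le j_l$. We charge each trigger its own form $q_{\{Q\}}$. We charge a block only on its first appearance, since it supplies no new cells afterwards.

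Fix $i$, and let $a$ range over the levels with $\nu(a)=i$. Let $U_a$ be the union of all triggers with levels in $(a-2^i,a]$. By (7), the blocks of order $i$ and the triggers at these levels $a$ together cost at most
$$2h_i\gamma_k^{1/2}\sum_a\mu(U_a).\tag{9}$$
Put $U_a'=\bigcup_{a'>a}U_{a'}$. If $U_a'$ is non-empty, consider a cell $P$ of level $a+2^i$ that meets it. The triggers forming $P\cap U_a'$ lie strictly below $P$, and their thresholds have factors at least $\tau_i$. The factor for $P$ is at most $\tau_{i+1}$. When the last of those triggers occurred, $P$ was not $k$-full. Adding the counts in the maximal ones gives
$$\mu(P\cap U_a')\le(\tau_{i+1}/\tau_i)\mu(P)\le(1-\eta_i/2)\mu(P).$$
As $U_a$ is a union of cells of that level, $\mu(U_a\setminus U_a')\ge\eta_i\mu(U_a)/2$. This also holds when $U_a'$ is empty.

The sets $U_a\setminus U_a'$ are disjoint, and the union of all triggers has measure at most $2^{-k}$. Hence $\sum_a\mu(U_a)\le2^{1-k}/\eta_i$. Now sum (9) over $i$ and $k$, using $\sum h_i/\eta_i=(\sum h_i^{1/2})^2$ and $\sum2^{-k}\gamma_k^{1/2}\le Cn^{1/2}$. $\square$

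We must now produce a tree and a measure on an arbitrary finite set $A$. Write $H=H(A)$. For $\Omega\subset A$, let $F_\Omega$ be the set of non-negative $f\in F$ that vanish on $A\setminus\Omega$, and put
$$H[\Omega]=\max_{\sum a_x^2\le1}E\sup_{f\in F_\Omega}\sum_{x\in A}a_xg_xf(x).$$
The next lemma is in the spirit of Pisier's factorization theorem [16].

LEMMA 4. *There is a probability $\lambda$ on $A$ such that $H[\Omega]\le6H\lambda(\Omega)^{1/2}$ for every $\Omega\subset A$.*

PROOF. Let $\Lambda$ be the least total mass of a measure that gives each $\Omega$ mass at least $H[\Omega]^2$. We must show that $\Lambda\le36H^2$. Linear programming duality provides numbers $p_\Omega\ge0$, for non-empty $\Omega$, with
$$\sum_{\Omega\ni x}p_\Omega\le1\quad(x\in A),\qquad\sum p_\Omega H[\Omega]^2=\Lambda.$$
Select the sets independently with probabilities $p_\Omega$. Let $Y$ be the sum of $H[\Omega]^2$ over the selected sets, and let $\Omega_k$ be the set of points lying in at least $k$ of them. Each point belongs to $\Omega_k$ with probability at most $1/k!$. Applying the minimal measure to $\Omega_k$ therefore gives $EH[\Omega_k]^2\le\Lambda/k!$.

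Condition on the selection, and let $a^\Omega$ attain $H[\Omega]$. Let $Z$ have independent centered normal masses, the variance at $x$ being the sum of $H[\Omega]^2(a_x^\Omega)^2$ over the selected sets. The total variance is at most $Y$. For each selected $\Omega$, a maximizer $f_\Omega$ of $Zf$ over $F_\Omega$ satisfies $E(Zf_\Omega)\ge H[\Omega]^2$, since extra independent noise cannot reduce an expected supremum.

Let $f_{(k)}(x)$ be the $k$th largest of the numbers $f_\Omega(x)$. Order statistics preserve the Lipschitz constant, so $f_{(k)}\in F_{\Omega_k}$. Also $\sum f_\Omega=\sum f_{(k)}$. Hence $Y\le Y^{1/2}\sum_kH[\Omega_k]$, that is, $Y^{1/2}\le\sum_kH[\Omega_k]$. Taking $L_2$ norms over the selection,
$$\Lambda^{1/2}\le3H+\Lambda^{1/2}\sum_{k\ge4}(k!)^{-1/2}\le3H+\tfrac12\Lambda^{1/2}.\qquad\square$$

LEMMA 5. *Suppose that distinct points of $A$ are at distance at least $6D\cdot100^{-J}$, where $J=2^m$. Then there are a tree and a probability $\mu$ satisfying (7) with $h_i=C(m+1)H$ for all $i$.*

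PROOF. We distinguish doubling from non-doubling cells, as David and Mattila [7] do in Euclidean space. Put $r_j=2D\cdot100^{-j}$ and $k=m+1$. Let $V_j(x)$ be the $\lambda$-measure of the closed ball of radius $10r_j$ about $x$. Lemma 4, tested on the function $(r_j/10-d(\cdot,x))^+$, gives
$$V_{j+1}(x)\ge10^{-5}r_j^2/H^2.\tag{10}$$
At level $j$, call $x$ *good* if $V_j(x)\le10^{12}V_{j+1}(x)$, and *heavy* if $V_{j+1}(x)\ge10^{8k-5}r_j^2/H^2$. By (10), a point that is good at none of the levels $j+1,\dots,j+k$ is heavy at level $j$.

Choose the centers of level $j$ in two steps. First take a maximal $r_j$-separated set of good or heavy points. Then add a maximal $r_j$-separated set among the points at distance at least $3r_j$ from all of those. There is one center at level 0, and every point is a center at level $J$.

Link each center of level $j+1$ to a nearest center of level $j$, which is within $3r_j$. The cell of a center consists of the points whose chains of links, starting at level $J$, pass through it. Write $x_P$ and $r_P$ for the center and the scale of a cell $P$. Call $P$ good or heavy if its center is so at that level.

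A point is within $0.04r_j$ of its center of level $j+1$. Consequently, $P$ contains the ball of radius $r_P/10$ about $x_P$, and lies in the ball of radius $4r_P$. Moreover, a point that is good or heavy at level $j$ is within $r_j$ of a center chosen in the first step, so it cannot be assigned to a center chosen in the second. It follows that
$$\text{any }k+1\text{ consecutive cells on a branch include a good or a heavy cell.}\tag{11}$$

Call a cell of level $j$ *rare* if there is a heavy cell at or below it with level at most $j+k$. Disjointness of the inner balls allows at most $10^{5-8k}H^2/r_l^2$ heavy cells at level $l$. So $\sum r_P^2\le C10^{-4k}H^2$ over the rare cells of any one level. The measure
$$\lambda+(J/H)^2\sum_{P\text{ rare}}r_P^2\,\delta_{x_P}$$
thus has mass at most $C$. Let $\mu$ be its normalization. Using (10),
$$r_P\le CH\mu(P)^{1/2}\ \text{ for all }P,\qquad r_P\le C(H/J)\mu(P)^{1/2}\ \text{ for rare }P.\tag{12}$$
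Since $\|e_P\|\le800r_P$, the first part of (7) follows.

For the second part, put
$$Y_Q=\sum_{x\in Q}\mu\{x\}^{1/2}g_x(\delta_x-\delta_{x_Q}).$$
By (6), the form of any block under $Q$ is at most $\int_Q(f-f(x_Q))^2d\mu$, which is the variance of $Y_Qf$. It is therefore enough to prove that $E\|Y_Q\|\le CkH\mu(Q)$.

Suppose first that $Q$ is good, of level $j$. Truncate $f-f(x_Q)$ at $\pm(8r_j-d(\cdot,x_Q))^+$. The result belongs to $F$, is unchanged on $Q$, and vanishes outside the ball of radius $10r_j$. Applying Lemma 4 to its positive and negative parts,
$$E\|Y_Q\|\le12H\big(V_j(x_Q)\mu(Q)\big)^{1/2}\le CH\mu(Q).$$

For general $Q$, follow each branch down from $Q$, and stop at the first good cell or at level $J$. The stopping cells $P$ partition $Q$. Their sums $Y_P$ contribute at most $CH\mu(Q)$ in all, since $Y_P=0$ at level $J$.

The remainder of $Y_Q$ has one term for each cell $P\ne Q$ that is visited, namely $\delta_{x_P}-\delta_{x_{P^-}}$ times a normal variable of variance $\mu(P)$. Its expected norm is at most $300\sum r_P\mu(P)^{1/2}$. By (11), all but the last $k+1$ visited cells on any branch are rare. Each branch contributes at most $J$ terms, so (12) bounds the sum by $CH(k+2)\mu(Q)$. $\square$

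The sequence strategy can now be assembled. For each power of two $n$, choose a set $A$ of at most $n$ points that is within some distance $\rho$ of every point of $M$, together with a supply rule of cost $K$. Let $\epsilon'$ denote a point of $A$ nearest to $\epsilon$. At stages $n,\dots,2n-1$, use (4) with
$$w_0=\sum_{i<n}\delta_{\epsilon_i'},\qquad y_t=\epsilon'_{n+t-1}.$$
Rounding changes each loss by at most $\rho$ and each value $R(w_t)$ by at most $2n\rho$. So for $n-1\le l\le l'<2n$, Lemma 2 gives
$$\sum_{l<i\le l'}E(\epsilon_i\sigma_i)\le R(l'G_{l'})-R(lG_l)+5n\rho+40bK,\tag{13}$$
with $G_0=0$. These results combine as follows.

THEOREM 1. *Let $(M,d)$ be totally bounded, with diameter $D>0$.*

(i) *There are finitely supported random signed measures $\tilde w_i$, whose laws depend only on $(M,d)$ and $\epsilon_1,\dots,\epsilon_{i-1}$, with the following property. In every game satisfying (A1)–(A3), the strategy $\sigma_i=\sigma(\tilde w_i)$ has*
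$$\Delta_n\le C\,(1+B/D)\,T_n\,\big(\log\log(16D/T_n)\big)^3\tag{14}$$
*for all $n$ and all sequences of moves. Here $E$ is read as an upper integral where necessary.*

(ii) *For each $n$ there is a game satisfying (A1)–(A3), with $B=2D$, in which every sequence strategy has $\Delta_n\ge T_n/2$ for some sequence of moves.*

PROOF. For the stages beginning at $n$, let $A$ be a maximal $\rho$-separated set, with $\rho=3I_n/n$. It has at most $n$ points by Lemma 1. The least $m$ allowed in Lemma 5 satisfies $m+1\le C\log\log(16D/T_n)$. Lemmas 1, 3 and 5 give a supply rule with
$$K\le Cn^{1/2}H(A)(m+1)^3\le CI_n(m+1)^3.$$
Now let $n$ be arbitrary, and add (13) over the powers of two $l\le n$. By Lemma 1(a), $\sum_lI_l\le CnT_n$, and $T_l\ge T_n/C$ for each such $l$. This proves (14).

For (ii), choose a finitely supported $p$ with $E\|p_n-p\|\ge T_n/2$, and take
$$N^*=\{D+f-pf\mid f\in F\}.$$
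Conditions (A2) and (A3) are immediate, and (A1) follows by diagonal selection on a countable dense set. Let player I draw his moves independently from $p$. Every $\sigma$ has $p\sigma=D$, whereas $R(G_n)=D-\|G_n-p\|$. The mean of $\Delta_n$ over the sequences of moves is therefore at least $T_n/2$. $\square$

A partition of $M$ into $k$ sets of diameter at most $r$ shows that $T_n\le2r+D(k/n)^{1/2}$. Thus $T_n\to0$, and the right side of (14) tends to zero on every totally bounded space.

**3. Games with finite-dimensional $M$.** When more is known about $M$, the logarithmic factor can be removed. The delicate case is the square, where we use the dependence of $h_i$ on $i$ in Lemma 3.

We need the optimal matching theorem. On the Euclidean cube $[0,1]^\alpha$, the quantity $T_n$ has exact order
$$n^{-1/2}\quad(\alpha=1),\qquad(n^{-1}\log n)^{1/2}\quad(\alpha=2),\qquad n^{-1/\alpha}\quad(\alpha\ge3).\tag{15}$$
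The planar case for the uniform distribution is due to Ajtai, Komlós and Tusnády [2]. See [4], Theorem 3, for the upper bounds for arbitrary $p$, and Section 7 there for the lower bounds. The latter pass to finitely supported $p$ by approximation.

THEOREM 2. *In each of the following cases there are signed perturbations, depending only on $(M,d)$ and past moves, for which the stated bound holds for all $n\ge2$, all sequences of moves and all games satisfying (A1)–(A3). The constant $C_M$ depends only on $(M,d)$.*

(a) *If $M$ can be covered by $O(r^{-\alpha})$ balls of radius $r$ as $r\to0$, where $0<\alpha\ne2$, then $\Delta_n\le C_M(1+B)\,n^{-1/\max(2,\alpha)}$.*

(b) *If $M$ is the Euclidean unit square, then $\Delta_n\le C_M(1+B)(n^{-1}\log n)^{1/2}$.*

*On every Euclidean cube these orders are the best possible over the class of games.*

PROOF. The last assertion follows from (15) and Theorem 1(ii). For the others it suffices, by (13), to find nets and supply rules for which $\rho+K/n$ has the stated order.

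(a) Put $r_j=2^{1-j}D$, and take nested maximal $r_j$-separated sets $A_j$. Then $|A_0|=1$, and $|A_j|\le c_0\,2^{j\alpha}$ for some $c_0$. Let $J$ be the largest non-negative integer with $c_0\,2^{J\alpha}\le n$, or 0 if there is none. Use $A=A_J$, for which $\rho=O(n^{-1/\alpha})$.

Link each point of $A_j$ to a nearest point of $A_{j-1}$. Telescoping gives $\delta_y=\sum_0^Je_j(y)$, where $e_j(y)$ takes at most $|A_j|$ values, each of norm at most $2r_j$. For positive weights $\pi_j$ with sum 1,
$$f(y)^2\le\sum_j(e_j(y)f)^2/\pi_j.$$
When a value $e$ occurs at level $j$ for the $2^l$th time, $l\ge0$, supply the form $2^l(ef)^2/\pi_j$. This rule satisfies (3) with
$$K=C\sum_jr_j\big(n|A_j|/\pi_j\big)^{1/2}.$$
Take $\pi_j$ proportional to $2^{j(\alpha-2)/3}$. Then $K$ is $O(n^{1/2})$ for $\alpha<2$, and $O(n^{1-1/\alpha})$ for $\alpha>2$.

(b) Let $4^{J_0}\le n<4^{J_0+1}$. Let $A$ consist of the centers of the dyadic squares of side $2^{-J_0}$, and let $\mu$ be uniform. Use the dyadic partitions, repeating the last one until the depth is the least power of two $J\ge\max(J_0,1)$. Beyond level $J_0$ we have $e_Q=0$. At the other levels, the square of $Q$ has side $\mu(Q)^{1/2}$. Hence $\|e_Q\|\le C\mu(Q)^{1/2}$.

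Consider a block of order $i$ under a cell $Q$ of level $a<J_0$. Let $P$ run over the $l$ cells in $Q$ of level $\min(a+2^i,J_0)$, so that $\log l\le2^i\log4$. Write $z_P$ and $z_Q$ for the centers of the squares. The form of the block is
$$\sum_P\mu(P)(\mu_Pf-\mu_Qf)^2\le\sum_P\mu(P)\big(\mu_Pf-f(z_Q)\big)^2.$$
Since $\|\mu_P-\delta_{z_P}\|\le\mu(P)^{1/2}$, its cost is at most
$$\mu(Q)+E\Big\|\sum_P\mu(P)^{1/2}g_P(\delta_{z_P}-\delta_{z_Q})\Big\|.$$
Dilate the square of $Q$ to the unit square, and let $A'$ be the image of the points $z_P$. The last expectation is at most $\mu(Q)(H(A')+D)$. By Lemma 1 and (15),
$$H(A')\le Cl^{1/2}T_l\le C2^{i/2}.$$
Thus (7) holds with $h_i=C2^{i/2}$. The sum in Lemma 3 is geometric, and so $K\le C(nJ)^{1/2}$. Since $\rho\le Cn^{-1/2}$, the proof is complete. $\square$

EXAMPLE. Let player II choose $k$ sites in a cube, and let his loss be the distance from player I's point to the nearest site. Conditions (A1)–(A3) hold for every $k$, with $B=D$. On the interval with $k=1$ this is the absolute deviation game, for which [9] obtains $O(n^{-1/3})$. Theorem 2 gives $O(n^{-1/2})$ on the interval and $O((n^{-1}\log n)^{1/2})$ on the square. Neither the perturbations nor the constants depend on $k$.

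**4. Concluding remarks.** The quantity $n\rho+K$ does not involve the game, so player II may use, in each group of stages, whichever available net and supply rule make it smallest. One rule supplies $2^lf(x)^2$ at the $2^l$th visit to $x$. It has cost $CD(n|A|)^{1/2}$, which recovers the single-net order $\rho+D(|A|/n)^{1/2}$ underlying [9]. We do not know whether the iterated logarithm in (14) can be removed on every space.

Our proofs use negative masses, and we make no claim about perturbations confined to probability measures. The distinction disappears if every move $\epsilon$ has a mirror move with losses $B-\epsilon\sigma$, since negative mass can then be replaced by positive mass at the mirror move.

Theorem 1 of [9] also bounds $\Delta_n$ from below. A player who can evaluate his risks may add this property to our procedure. He plays $\sigma(G_{i-1})$ whenever $\Delta_{i-1}<0$, and follows (4) otherwise. The former choice never decreases $i\Delta_i$, and one stage changes $i\Delta_i$ by at most $B$. Hence $\Delta_n\ge-B/n$. Applying (13) after the last use of $\sigma(G_{i-1})$ shows that the upper bounds persist, with an added $B/n$.

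Finally we comment on the hypotheses. Condition (A1) serves only to provide minimizers, and the proof of (14) needs only $0<D<\infty$. No measurable selection is required. Indeed, $X_t$ has a density on $\mathbb R^A$, and at almost every $w$ the restriction of $\sigma(w)$ to $A$ is the gradient of the concave function $R$. Thus $\epsilon_i'\sigma_i$ is measurable up to a null set, and the upper integral of $\epsilon_i\sigma_i$ is at most $E(\epsilon_i'\sigma_i)+\rho$, which is all that (13) uses.
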